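\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{\Large\bf Inference in Inexactly Matched Observational Studies with Continuous Treatments: A Short Projection Proof of Oracle Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When individuals with different treatment doses are paired inexactly, the two possible dose assignments within a pair need not be equally likely. Frazier, Heng, and Zhou proposed a bias-corrected confidence interval for the sample average treatment effect in this setting. They proved its asymptotic validity under the true generalized propensity score, independent assignments across pairs, no unmeasured confounding, and three regularity conditions. We give a short proof of their theorem. The usual approach to such results determines the probability limit of the variance estimator. We instead bound the estimator from below, for every dose assignment, by treating the unknown vector of pair-level effects as one additional regressor. Two one-line moment bounds and the central limit theorem then finish the proof. Of the three regularity conditions, only the one excluding extreme pairs is needed. The adjustment matrix may be any prespecified matrix, with a fixed number of columns, for which the variance estimator is defined.
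\end{abstract}

\section{Introduction}

Pairing individuals who have similar covariates and different treatment doses allows an observational study to be analyzed much like a paired experiment \citep{lu2001,baiocchi2010}. The analogy is imperfect when paired covariates differ, and the remaining differences can invalidate conventional randomization-based inference \citep{guo2023}. For binary treatments, \citet{pimentel2024} and \citet{zhu2023} address this problem through the post-matching assignment probabilities. For continuous treatments, \citet{frazier2024} use these probabilities to construct a bias-corrected Neyman estimator of the sample average treatment effect (SATE) and a regression-based variance estimator. Their main result, Theorem~1, states that under regularity conditions the resulting oracle confidence interval, which uses the true probabilities, has at least nominal asymptotic coverage.

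Asymptotic normality is the easy half of that theorem, because the estimator is a sum of independent terms. The work lies in the variance estimator, which mixes the assignment noise with heterogeneous treatment effects, a hat matrix, and leverage corrections. We show that one geometric inequality handles all three.

\subsection{Motivation: Coverage Requires Only a Lower Bound}\label{sec:motivation}

The variance estimator originates with \citet{fogarty2018} and generalizes the paired estimator studied by \citet{imai2008}. Fogarty's Theorem~2 identifies its probability limit, after scaling, as the true variance plus a nonnegative term that measures unexplained effect heterogeneity. This analysis uses vanishing leverages, bounded fourth moments, and limits for the Gram matrix of the regressors and for their inner products with the effects. The same estimator is used for sensitivity analysis by \citet{fogarty2023} and \citet{zhang2024}. \citet{frazier2024} describe their proof as an extension of Fogarty's arguments and impose the corresponding conditions.\footnote{Our account of these earlier proofs rests on the statements and descriptions in the main texts. We did not have access to their appendices, and we use no result from these papers.}

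Related work has a similar structure. \citet{zhu2023} assume bounded outcomes and convergent finite-population means. \citet[Theorems~3.1 and~3.2]{bai2026} avoid convergence assumptions for graph-Laplacian estimators under uniform assignment within strata. They compute the bias exactly and prove concentration around the expectation under a fourth-moment condition. \citet{klosin2026} prove that an estimator for general designs is consistent for an upper bound on the variance. A one-sided variant of this approach expands the quadratic form, discards the nonnegative term due to the means, and shows that the cross term between means and noise is negligible; see, for example, \citet[display (B.63)]{tworoutes2026}.

For coverage, it does not matter how large the variance estimator is, provided that it is not too small. This suggests removing the unknown effects before any probability calculation is made, so that neither a limit nor a cross term has to be studied.

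\subsection{Our Contributions}

We prove Theorem~1 of \citet{frazier2024} in two parts. The first part is deterministic. A variance estimator built on $L$ regressors is, up to normalization, at least the squared length of the assignment noise after at most $L+1$ fixed directions have been removed. The second part shows that these directions carry a negligible share of the noise. The coverage argument involves no approximation of leverages, no matrix limit, no cross term, and no formula for the bias of the variance estimator. As a result, the fourth-moment and convergence conditions can be dropped whenever the estimator is defined.

The ingredients are classical. Giving up one dimension to remove a mean is the device that splits a noncentral $\chi^2_k$ variable into a central $\chi^2_{k-1}$ variable and a nonnegative remainder. Our bound on the cost of the removed directions is the usual degrees-of-freedom calculation for least squares. Our contribution is to combine these ideas with a rescaling that absorbs the leverage corrections. To our knowledge, this argument has not been given for this estimator before.

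\section{Review of Bias-Corrected Inference under Inexact Non-Bipartite Matching}

\subsection{Review of the Dose Assignment Model}

We follow the setting of \citet{frazier2024}. There are $I$ matched pairs, and pair $i$ has doses $z_i^*<z_i^{**}$. Its member $j\in\{1,2\}$ has covariates $\mathbf{x}_{ij}$, potential outcomes $Y_{ij}(z)$, and observed outcome $Y_{ij}$. Let $\widetilde Z_{ij}$ indicate that this member receives the higher dose, so that $\widetilde Z_{i1}+\widetilde Z_{i2}=1$. All probabilities are conditional on the potential outcomes, the covariates, and the two doses in each pair. All quantities may change with $I$, and limits are taken as $I\to\infty$.

In this framework, independence across pairs and no unmeasured confounding give the assignment model
\begin{equation}\label{eq:model}
\widetilde Z_{11},\dots,\widetilde Z_{I1}\ \text{are independent},\qquad \Prob(\widetilde Z_{ij}=1)=p_{ij}\in(0,1).
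\end{equation}
Here, with $f(z\mid\mathbf{x})$ denoting the true generalized propensity score,
\[
p_{i1}=1-p_{i2}=\frac{f(z_i^{**}\mid\mathbf{x}_{i1})f(z_i^{*}\mid\mathbf{x}_{i2})}{f(z_i^{**}\mid\mathbf{x}_{i1})f(z_i^{*}\mid\mathbf{x}_{i2})+f(z_i^{*}\mid\mathbf{x}_{i1})f(z_i^{**}\mid\mathbf{x}_{i2})}.
\]
Positivity of both probabilities is implicit in the original formulation, which divides by them. Writing $\Delta=2\sum_{i}(z_i^{**}-z_i^*)>0$, the SATE is
\[
\lambda=\frac1\Delta\sum_{i=1}^I\sum_{j=1}^2\{Y_{ij}(z_i^{**})-Y_{ij}(z_i^*)\}.
\]

\subsection{Review of the Oracle Estimator and Confidence Interval}

The oracle bias-corrected Neyman estimator is
\[
\widehat\lambda_*=\frac1\Delta\sum_{i=1}^I V_i,\qquad
V_i=\frac{\widetilde Z_{i1}}{p_{i1}}(Y_{i1}-Y_{i2})+\frac{\widetilde Z_{i2}}{p_{i2}}(Y_{i2}-Y_{i1}).
\]
Let $\bQ=(q_{il})$ be a prespecified, hence nonrandom, $I\times L$ matrix with $L<I$. Let $\bH=\bQ(\bQ^T\bQ)^{-1}\bQ^T$ be its hat matrix, with diagonal entries $h_i\in[0,1]$. The variance estimator is
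\begin{equation}\label{eq:S}
S_*^2(\bQ)=\frac{\|\by-\bH\by\|^2}{\Delta^2},\qquad \by=(y_1,\dots,y_I)^T,\qquad y_i=\frac{V_i}{\sqrt{1-h_i}},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. This estimator is \emph{defined} when $\bQ$ has full column rank and every $h_i<1$. With $\Phi$ the standard normal distribution function and $c=\Phi^{-1}(1-\alpha/2)$, the confidence interval is
\[
\mathrm{CI}_\alpha=\bigl(\widehat\lambda_*-cS_*(\bQ),\ \widehat\lambda_*+cS_*(\bQ)\bigr).
\]

Put $\widetilde D_{i1}=Y_{i1}(z_i^{**})-Y_{i2}(z_i^*)$ and $\widetilde D_{i2}=Y_{i2}(z_i^{**})-Y_{i1}(z_i^*)$. Under \eqref{eq:model}, $V_i$ takes the value $\widetilde D_{ij}/p_{ij}$ when $\widetilde Z_{ij}=1$, which has probability $p_{ij}$. Its mean, range, and variance are therefore
\[
\mu_i=\widetilde D_{i1}+\widetilde D_{i2},\qquad
M_i=\biggl|\frac{\widetilde D_{i1}}{p_{i1}}-\frac{\widetilde D_{i2}}{p_{i2}}\biggr|,\qquad
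\nu_i^2=p_{i1}p_{i2}M_i^2.
\]
Define the assignment noise $e_i=V_i-\mu_i$, the column vectors $\be=(e_i)$ and $\bmu=(\mu_i)$, and the numbers $M=\max_i M_i$ and $\sigma^2=\sum_i\nu_i^2$. The $e_i$ are independent and centered. Since $\mu_i$ lies between the two values of $V_i$, and $\sum_i\mu_i=\Delta\lambda$, we have
\begin{equation}\label{eq:noise}
|e_i|\le M\qquad\text{and}\qquad \Delta(\widehat\lambda_*-\lambda)=\sum_{i=1}^I e_i .
\end{equation}

\section{Our Proposed Argument for Asymptotic Coverage}

\subsection{Part One: Treating the Unknown Effects as an Additional Regressor}

The numerator in \eqref{eq:S} is a residual sum of squares. Such a sum can only decrease if the residuals are shrunk or if a regressor is added. We shrink the $i$th residual by the factor $\sqrt{1-h_i}$, which turns the response $\by$ back into $\bmu+\be$. We then add $\bmu$ as a regressor, which leaves only the noise. This second regression is used only in the analysis, so it does no harm that $\bmu$ is unknown. Proposition~\ref{prop:lower} records the result; the proofs are in Appendix~\ref{app}.

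\begin{proposition}\label{prop:lower}
Suppose that $S_*^2(\bQ)$ is defined. Let $\bW=\mathrm{diag}(\sqrt{1-h_1},\dots,\sqrt{1-h_I})$, and let $\bP$ be the orthogonal projection onto the span of $\bmu$ and the columns of $\bW\bQ$. Then, for every dose assignment,
\[
\Delta\, S_*(\bQ)\ \ge\ \|\be-\bP\be\| .
\]
\end{proposition}

From here on, we use only that $\bP$ is a nonrandom orthogonal projection of rank at most $L+1$. The sizes of the effects, the entries of $\bQ$, and the leverages play no further role.

\subsection{Part Two: From the Lower Bound to Coverage}

Theorem~1 of \citet{frazier2024} asserts that $\liminf_I\Prob(\lambda\in\mathrm{CI}_\alpha)\ge1-\alpha$ for $\alpha\in(0,1/2)$, under \eqref{eq:model} and the following three conditions, which we restate in our notation.

\begin{condition}[No Extreme Matched Pairs]\label{c1}
$M^2/\sigma^2\to0$.
\end{condition}

\begin{condition}[Bounded Fourth Moments]\label{c2}
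The averages over $i$ of $M_i^4$, of $q_{il}^4$ for each $l$, and of the fourth powers of the larger and of the smaller value of $V_i$ are at most a constant $C$ that does not depend on $I$.
\end{condition}

\begin{condition}[Convergence of Finite-Population Means]\label{c3}
Both $\|\bmu\|^2/I$ and $\sigma^2/I$ have finite positive limits, $\bQ^T\bmu/I$ has a finite limit, and $\bQ^T\bQ/I$ tends to an invertible $L\times L$ matrix. In particular, $L$ is fixed.
\end{condition}

Condition~\ref{c1} is enough. The squared length $\|\be\|^2$ has mean $\sigma^2$ and standard deviation at most $M\sigma$, while each removed direction costs at most $M^2$ in expectation. The lower bound in Proposition~\ref{prop:lower} is thus asymptotically equivalent to $\sigma$, the standard deviation of $\sum_i e_i$.

\begin{theorem}\label{thm:main}
Assume the assignment model \eqref{eq:model}, and let $\bQ$ be a prespecified $I\times L$ matrix such that $S_*^2(\bQ)$ is defined for all large $I$. Suppose that $L$ is fixed and Condition~\ref{c1} holds or, more generally, that $(L+1)M^2/\sigma^2\to0$. Then, for every $\alpha\in(0,1)$,
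\[
\liminf_{I\to\infty}\ \Prob(\lambda\in\mathrm{CI}_\alpha)\ \ge\ 1-\alpha .
\]
\end{theorem}

Theorem~\ref{thm:main} contains the theorem of \citet{frazier2024} in full. Their statement already presupposes that $S_*^2(\bQ)$ is defined. In any case, Conditions~\ref{c2} and~\ref{c3} guarantee this for all large $I$ (Appendix~\ref{app:defined}).

\begin{remark}
Conditions~\ref{c2} and~\ref{c3} imply Condition~\ref{c1}, because they give $M^2\le\sqrt{CI}$ and make $\sigma^2$ of order $I$. The converse fails. Let $\bQ$ be a column of ones, $p_{ij}=1/2$, $\widetilde D_{i1}=(i+1)/2$, and $\widetilde D_{i2}=(i-1)/2$. Then $V_i=i\pm1$, so $M^2/\sigma^2=4/I$ and Theorem~\ref{thm:main} applies, although Conditions~\ref{c2} and~\ref{c3} are both violated. The theorem also allows any $L=o(I)$ when $M$ is bounded, $\sigma^2/I$ is bounded away from zero, and the estimator is defined.
\end{remark}

\section{Conclusion and Discussion}

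The coverage of the oracle bias-corrected interval follows from counting dimensions. The regressors and the unknown effects together can absorb at most $L+1$ directions of the assignment noise. For fixed $L$, this loss is negligible when no pair is extreme.

The argument has two limits of scope. First, it gives no upper bound on the length of the interval. Comparing the efficiency of different choices of $\bQ$ still calls for a limit calculation such as that of \citet{fogarty2018}. Second, like the original theorem, Theorem~\ref{thm:main} concerns the true probabilities $p_{ij}$. It makes no claim about the interval obtained by plugging in an estimated generalized propensity score.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix a dose assignment and write $\bH\by=\bQ\bb$ with $\bb\in\mathbb{R}^L$. The diagonal entries of $\bW$ lie in $(0,1]$, and $\bW\by=\bmu+\be$. Hence
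\[
\Delta\,S_*(\bQ)=\|\by-\bQ\bb\|\ \ge\ \|\bW(\by-\bQ\bb)\|=\|\be-(\bW\bQ\bb-\bmu)\|\ \ge\ \|\be-\bP\be\|.
\]
The last step holds because $\bW\bQ\bb-\bmu$ lies in the range of $\bP$, and $\bP\be$ is the point of that range nearest to $\be$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R=\|\be-\bP\be\|$, so that $R^2=\|\be\|^2-\|\bP\be\|^2$. The $e_i$ are independent, centered, and bounded by $M$, and $\E\|\be\|^2=\sigma^2$. The projection $\bP$ is nonrandom, with nonnegative diagonal and trace at most $L+1$. Therefore
\[
\Var\bigl(\|\be\|^2\bigr)\le\sum_{i=1}^I\E e_i^4\le M^2\sigma^2,
\qquad
\E\|\bP\be\|^2=\sum_{i=1}^I P_{ii}\,\nu_i^2\le(L+1)M^2 .
\]
By the inequalities of Chebyshev and Markov, $\|\be\|^2/\sigma^2\to1$ and $\|\bP\be\|^2/\sigma^2\to0$ in probability. Hence $R/\sigma\to1$ in probability.

Lindeberg's central limit theorem for triangular arrays \citep[Theorem~27.2]{billingsley1995} states that, for independent centered $e_i$ with total variance $\sigma^2>0$, the sum $\sum_i e_i/\sigma$ converges in distribution to $G\sim N(0,1)$ if $\sigma^{-2}\sum_i\E[e_i^2\mathbf{1}\{|e_i|\ge\epsilon\sigma\}]\to0$ for every $\epsilon>0$. Here that expression is zero as soon as $M<\epsilon\sigma$, which holds for all large $I$. By Slutsky's theorem, $(|\sum_i e_i|-cR)/\sigma$ converges in distribution to $|G|-c$, which has no atom at zero. Using \eqref{eq:noise} and Proposition~\ref{prop:lower},
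\begin{align*}
\Prob(\lambda\in\mathrm{CI}_\alpha)
&=\Prob\Bigl(\Bigl|\sum_i e_i\Bigr|<c\,\Delta\,S_*(\bQ)\Bigr)\\
&\ge\Prob\Bigl(\Bigl|\sum_i e_i\Bigr|<cR\Bigr)\ \longrightarrow\ \Prob(|G|<c)=1-\alpha .
\end{align*}
This proves the theorem. \qed

\subsection{The Variance Estimator Is Defined under Conditions~\ref{c2} and~\ref{c3}}\label{app:defined}

By Condition~\ref{c3}, there is a $\kappa>0$ such that the smallest eigenvalue of $\bQ^T\bQ$ is at least $\kappa I$ for all large $I$. Thus $\bQ$ has full column rank. Condition~\ref{c2} gives $q_{il}^2\le\sqrt{CI}$, so $h_i\le\sum_l q_{il}^2/(\kappa I)\le L\sqrt{CI}/(\kappa I)<1$ for every $i$ once $I$ is large. \qed

\end{document}
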